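\documentclass[journal,onecolumn,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mtrx}[1]{\mathsf{#1}}
\newcommand{\GF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cpir}{\mathrm{C}_{\mathrm{PIR}}}
\newcommand{\Call}{\mathrm{C}_{\mathrm{all}}}
\newcommand{\Cstar}{\mathrm{C}^{*}}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\II}{I}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bl}{bl}

\begin{document}

\title{On the Capacity of Private Computation of All Balanced Functions over Large Fields}
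\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private computation from $n\ge2$ replicated noncolluding databases that store $f\ge2$ messages over $\GF_q$, when the user may ask for any balanced (uniformly distributed) function of the messages. For linear functions, and asymptotically for monomials, the capacity is known to be a private information retrieval (PIR) capacity. We show that this fails for general functions. As $q\to\infty$, the capacity for the set of all balanced $\GF_q$-valued functions tends to $1-1/n$, the PIR capacity for infinitely many messages, with one exception: for $n=f=2$ the limit is $4/7$. We also find the limit for functions with any number of output symbols. The limiting rate is achieved for every $q$ by a scheme related to coded caching. The converse holds for all schemes and all message lengths, and rests on a structure theorem for the conditional entropies of random functions of the messages.
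\end{abstract}

\section{Introduction}

Private computation (PC), due to Sun and Jafar \cite{SJ19} and to Mirmohseni and Maddah-Ali \cite{MM18}, asks how much a user must download to evaluate a function of $f$ messages stored on $n$ databases, if no database may learn which function is evaluated. When the candidate functions are the messages themselves, this is private information retrieval (PIR), whose capacity is $\Cpir(n,f)=(1+1/n+\dots+1/n^{f-1})^{-1}$ \cite{SJ17}. Sun and Jafar proved that any number of linear functions can be added to the candidates at no cost, and asked whether this extends beyond linear functions. They noted that the rate $1-1/n$ is achievable whatever the dependencies between the candidates, which settles the limit $f\to\infty$ \cite[Thm.~2]{SJ19}. For fixed $f$ and uniformly distributed candidates that include the messages, this leaves the capacity between $1-1/n$ and $\Cpir(n,f)$.

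Later results pointed to the upper end of this interval. Obead \emph{et al.} \cite{OLRK19} attained it for the messages together with one nonlinear function. Yakimenka, Lin, and Rosnes \cite{YLR20} showed that, for a fixed set of monomials whose degree matrix has rank $r$, the capacity tends to $\Cpir(n,r)$ as the field size $q$ grows, under a condition on the characteristic. Schemes for polynomials were given in \cite{K18,RK19,OLRK20}. The general converse in this line of work is the entropy bound of Chen, Wang, and Jafar \cite{CWJ18}. It yields $1-1/n$ when there are unboundedly many nearly independent candidates, but for the candidate sets above it yields only $\Cpir(n,f)$. Finding a scheme that meets it was posed as an open problem in \cite[Sec.~IV]{OLRK19}.

In this work, we keep the large-field regime of \cite{YLR20} and let the candidates be \emph{all} balanced functions $\GF_q^f\to\GF_q^\kappa$, where $1\le\kappa\le f$. For fixed $n\ge2$, $f$, and $\kappa$, we prove that the capacity converges, as $q\to\infty$, to
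\begin{equation}\label{eq:cstar}
\Cstar\triangleq\Bigl(1+b-\frac{(n-1)b^2}{4}\Bigr)^{-1},
\qquad\text{where}\quad
b\triangleq\min\Bigl\{\frac f\kappa-1,\ \frac2{n-1}\Bigr\}.
\end{equation}
For $\kappa=1$ and $f\ge2$, this is $1-1/n$, except that it is $4/7$ for $n=f=2$. Thus, with three or more databases and a large field, arbitrary functions of only two messages are as costly as PIR with infinitely many messages. The rate $\Cstar$ is achievable over every field and for every set of balanced candidates. For $n=f=2$ and many candidates, it exceeds the rate of \cite{OLRK19}, which tends to $1/2$. The converse needs the large candidate set, and does not apply to polynomials of bounded degree.

Most of the work is in the converse. Since the messages may be much longer than $q$, many data symbols coincide. A response that points out such coincidences gives information about all candidate functions at once. We show that, apart from disclosing symbols, this is essentially the only way to give information about a random nonlinear function, and that the coincidences involved hardly depend on the function. The first claim uses the polynomial Freiman--Ruzsa theorem \cite{GGMT25}. The second uses a spectral gap, in the spirit of Rossman's threshold theorem for subspaces \cite{R19}. We then condition on a noisy copy of the data that retains these coincidences, and control its entropy by the polynomial method \cite{DKSS13}.

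\section{Preliminaries}

\subsection{General Definitions and Notation}

Vectors are set in bold and matrices in sans-serif. We put $[a]\triangleq\{1,\dots,a\}$. Logarithms and entropies are to base $2$. The submatrix of $\mtrx G$ with rows $J$ and columns $I$ is $\mtrx G[J,I]$, the restriction of a vector $\vec y$ to $I$ is $\vec y_I$, and $\vec y*\vec y'$ is the coordinatewise product. The constants in $O(\cdot)$ are absolute in Section~\ref{sec:entropies} and depend only on $n$, $f$, and $\kappa$ in Section~\ref{sec:converse}.

For subspaces $\cU,\cU'$ of $\GF_2^\lambda$, let $\dist(\cU,\cU')\triangleq\dim\cU+\dim\cU'-2\dim(\cU\cap\cU')$. We write $\vec y\bmod\cU$ for the coset of $\vec y$, and apply this to matrices row by row. When the subspaces are known, $\vec y\bmod\cU$ and $\vec y\bmod\cU'$ together determine $\vec y\bmod(\cU\cap\cU')$. Also, $\vec y\bmod\cU'$ is determined by $\vec y\bmod\cU$ and $\dim(\cU+\cU')-\dim\cU'\le\dist(\cU,\cU')$ further bits.

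The \emph{Ruzsa distance} between random vectors in $\GF_2^\lambda$ is $\rho[\vec Y;\vec Y']\triangleq\HH(\vec Y+\vec Y')-\frac12\HH(\vec Y)-\frac12\HH(\vec Y')$, evaluated for independent copies. For a subspace $\cS$, we write $\rho[\vec Y;\cS]$ for the distance to a uniform element of $\cS$. Since $\rho[\vec Y;\cS]=\HH(\vec Y\bmod\cS)+\frac12(\dim\cS-\HH(\vec Y))$ and $\HH(\vec Y)\le\HH(\vec Y\bmod\cS)+\dim\cS$, we have
\begin{equation}\label{eq:ruzsa}
\HH(\vec Y\bmod\cS)\le2\rho[\vec Y;\cS],\qquad \dim\cS\le\HH(\vec Y)+2\rho[\vec Y;\cS].
\end{equation}
We use the following published results.
\begin{enumerate}
\item[(T1)] \emph{Polynomial Freiman--Ruzsa theorem} \cite[Thm.~1.8]{GGMT25}. For random vectors $\vec Y,\vec Y'$ in $\GF_2^\lambda$, there is a subspace $\cS$ with $\rho[\vec Y;\cS]\le6\rho[\vec Y;\vec Y']$.
\item[(T2)] \emph{Entropic Balog--Szemer\'edi--Gowers lemma} (\cite{T10}, in the form of \cite[Lem.~A.2]{GGMT25}). Let $\vec Y,\vec Y'$ be jointly distributed, with sum $\vec W$. The average over $\vec w$ of $\rho[(\vec Y\mid\vec W=\vec w);(\vec Y'\mid\vec W=\vec w)]$ is at most $3\II(\vec Y;\vec Y')+2\HH(\vec W)-\HH(\vec Y)-\HH(\vec Y')$.
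\item[(T3)] \emph{Multiplicities} \cite[Lem.~5, Cor.~7, Lem.~8]{DKSS13}. A Hasse derivative of order $i$ lowers the multiplicity of a zero of a polynomial by at most $i$, and restriction to a line does not lower it. For a nonzero polynomial of degree at most $D$ in $\lambda$ variables over a finite field $\KK$, the multiplicities at the points of $\KK^\lambda$ sum to at most $D|\KK|^{\lambda-1}$.
\end{enumerate}

\subsection{Private Computation}

We use the model of \cite{SJ19,YLR20}. Each of $n\ge2$ databases stores $\vec X=(\vec X^{(1)},\dots,\vec X^{(\lambda)})$. The \emph{subpackets} $\vec X^{(i)}$ are independent and uniform on $\Sigma\triangleq\GF_q^f$, and each holds one symbol of every message. The candidates are public functions $\varphi_1,\dots,\varphi_\mu:\Sigma\to\GF_q^\kappa$. They are \emph{balanced}, meaning that every value has $q^{f-\kappa}$ preimages. A function on $\Sigma$ is applied to $\vec X$ subpacket by subpacket, and $\vec F_v\triangleq\varphi_v(\vec X)$.

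The user has a uniform index $V\in[\mu]$ and private randomness $R$, with $V$, $R$, and $\vec X$ independent. Database $j$ receives a query $Q_j=Q_j(V,R)$ and returns a response $A_j=A_j(Q_j,\vec X)$. The two requirements are
\begin{center}
\begin{tabular}{ll}
Privacy: & $\II(V;Q_j)=0$ for every $j\in[n]$,\\
Recovery: & $\HH(\vec F_V\mid V,R,A_1,\dots,A_n)=0$.
\end{tabular}
\end{center}
The expected number $\Delta$ of downloaded bits satisfies $\Delta\ge\sum_j\HH(A_j\mid Q_j)$.\footnote{If the responses are not prefix-free, this holds up to $O(\log(\Delta+2))$, which the error term of Theorem~\ref{thm:converse} absorbs.}

\begin{define}
The \emph{rate} of a scheme is $\kappa\lambda\log q/\Delta$. The \emph{capacity} of a candidate set is the supremum of the rates over all $\lambda$ and all schemes. We denote by $\Call(n,f,\kappa,q)$ the capacity when every balanced function $\GF_q^f\to\GF_q^\kappa$ is a candidate.
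\end{define}

Removing candidates cannot lower the capacity, so $\Call$ is also the smallest capacity of any set of balanced candidates. The entropy bound \cite[Thm.~1]{CWJ18} states that
\begin{equation}\label{eq:cwj}
\Delta\ge\sum_{v=1}^{\mu}n^{1-v}\HH(\vec F_v\mid\vec F_1,\dots,\vec F_{v-1})
\end{equation}
for every ordering of the candidates. If $\kappa=1$ and the messages are among the candidates, the best ordering gives the bound $\Cpir(n,f)$ on the rate.

\section{Entropies of Random Functions}\label{sec:entropies}

A \emph{test} is a uniformly random function $\tau:\Sigma\to\GF_2$, so that $\tau(\vec X)\in\GF_2^\lambda$. Tests are drawn independently of each other and of $\vec X$. We treat them as public parameters: \emph{every entropy is computed for fixed tests and then averaged over them}. A test is \emph{fresh} if nothing else in the expression depends on it.

Let $\tau_1,\tau_2,\dots$ be tests, $Z_t\triangleq(\tau_1(\vec X),\dots,\tau_t(\vec X))$, and $k\triangleq\lfloor\log|\Sigma|\rfloor$. On average, fewer than three points of $\Sigma$ agree with a given point on $k$ tests. By Jensen's inequality,
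\begin{equation}\label{eq:saturate}
\HH(Z_k)\ge\HH(\vec X)-2\lambda .
\end{equation}
Throughout this section, $A$ is an arbitrary function of $\vec X$ that does not depend on the tests, and
\[
d(t)\triangleq\HH(\tau_{t+1}(\vec X)\mid A,Z_t),\qquad \gamma(t)\triangleq d(t-2)-d(t+1).
\]
Since the tests are exchangeable, $d(t)\in[0,\lambda]$ is nonincreasing. Hence $\gamma(t)$ is small for most $t$.

\begin{define}
A \emph{block space} is a subspace $\cU\subseteq\GF_2^\lambda$ spanned by the indicator vectors of pairwise disjoint nonempty subsets of $[\lambda]$. These subsets are its \emph{blocks}, and $\bl(\cU)$ is the set of blocks.
\end{define}

If the subpackets within each block are equal and those outside the blocks are known, then $\tau(\vec X)\bmod\cU$ is known for every $\tau$. We will show that block spaces explain the entropies $d(t)$ in general. The property that separates them from general subspaces is that their distance is comparable to a Hamming distance.

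\begin{lemma}\label{lem:hamming}
For block spaces, $\dist(\cU,\cU')\le|\bl(\cU)\mathbin{\triangle}\bl(\cU')|\le3\dist(\cU,\cU')$.
\end{lemma}
\begin{IEEEproof}
The first inequality holds because common blocks give independent vectors of $\cU\cap\cU'$. For the second, form the bipartite graph that joins a block of $\cU$ to a block of $\cU'$ when they meet. Both sides are additive over its components. A vector of $\cU\cap\cU'$ has the same coefficient on all blocks of a component, so a component with $c$ vertices contributes $c$ or $c-2$ to the distance. It contributes at most $c$ to the symmetric difference. In the case $c-2$, either $c\ge3$, or the component consists of two equal blocks and contributes zero to both sides.
\end{IEEEproof}

Next, a subspace that is nearly closed under products is nearly a block space. This is an entropic relative of Kneser's theorem for codes \cite{MZ15}.

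\begin{lemma}\label{lem:product}
For every subspace $\cS\subseteq\GF_2^\lambda$ there is a block space $\cU$ with $\dim\cU\le\dim\cS$ such that, for all jointly distributed $\vec Y,\vec Y'\in\GF_2^\lambda$,
\[
\dim(\cS+\cU)-\dim\cU\le27\Bigl(2\dim\cS-\HH(\vec Y,\vec Y')+\HH(\overline{\vec Y})+\HH(\overline{\vec Y'})+\HH(\overline{\vec Y*\vec Y'})\Bigr),
\]
where a bar denotes reduction modulo $\cS$.
\end{lemma}
\begin{IEEEproof}
Let $I\subseteq[\lambda]$ be an information set of $\cS$, and let $\mtrx G\in\GF_2^{[\lambda]\times I}$ satisfy $\vec y=\mtrx G\vec y_I$ for all $\vec y\in\cS$. Choose $J\subseteq[\lambda]$ and disjoint $I_1,I_2\subseteq I$, all of the same size $s\ge0$, such that $\mtrx G[J,I_1]$ and $\mtrx G[J,I_2]$ are nonsingular and $s$ is as large as possible. Put $I_0=I\setminus(I_1\cup I_2)$.

We first construct $\cU$. For $i=1,2$, let $\vec r_j^i$ be row $j$ of $\mtrx G$ minus the combination of the rows in $J$ that agrees with it on $I_i$. If $\vec r_j^1$ and $\vec r_j^2$ were nonzero at distinct positions $a_1$ and $a_2$ of $I_0$, respectively, we could add $j,a_1,a_2$ to $J,I_1,I_2$. Hence one of the two vectors has weight at most one on $I_0$. It follows that $\mtrx G[[\lambda],I_0]=\mtrx G'+\mtrx G''$, where every row of $\mtrx G'$ has weight at most one and $\rank\mtrx G''\le s$. The column space $\cU$ of $\mtrx G'$ is a block space with $\dim\cU\le\dim\cS$ and $\dim(\cS+\cU)-\dim\cU\le3s$.

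It remains to bound $s$. Let $C=(\overline{\vec Y},\overline{\vec Y'})$, $\delta=\dim\cS-\HH(\vec Y\mid C)$, and $\delta'=\dim\cS-\HH(\vec Y'\mid\vec Y,C)$. Both numbers are nonnegative, and it suffices to show that
\begin{equation}\label{eq:s}
s/9\le\delta+\delta'+\HH(\overline{\vec Y*\vec Y'}).
\end{equation}
We use the following observation. If a random vector in a coset of $\cS$ has entropy $\dim\cS-\epsilon$, then its image under a linear map of rank $r$ on $\cS$ has entropy at least $r-\epsilon$.

Let $T$ be the support of $\vec Y$. Restriction to $(I\cup J)\cap T$ has rank $|I\cap T|+\rank\mtrx G[J\cap T,I\setminus T]$ on $\cS$. So $\HH(\vec Y*\vec Y'\mid\vec Y,C)$ is at least the mean of this rank minus $\delta'$. On the other hand, $\vec Y*\vec Y'$ is determined by its coset and its restriction to $I$, which is supported on $I\cap T$. Therefore
\begin{equation}\label{eq:rankub}
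\EE\rank\mtrx G[J\cap T,I\setminus T]\le\delta'+\HH(\overline{\vec Y*\vec Y'}).
\end{equation}

Choose $I_3\subseteq I_2$, as a function of $\vec Y_J$, such that $\mtrx G[J\cap T,I_3]$ is square and nonsingular. The rank in \eqref{eq:rankub} is at least $|I_3\setminus T|$. The $2s$ rows of $\mtrx G$ indexed by $J$ and $I_2$ are independent, because those in $I_2$ are unit vectors vanishing on $I_1$. Thus $\HH(\vec Y_J)\ge s-\delta$ and $\HH(\vec Y_J,\vec Y_{I_2})\ge2s-\delta$. The latter gives $\HH(\vec Y_{I_3}\mid\vec Y_J)\ge\EE|I_3|-\delta$.

By Gibbs' inequality, a random binary word of length $\ell$ and mean weight $\omega$ has entropy at most $\ell\log(5/4)+2\omega\le\ell/3+2\omega$. If its entropy is $\ell-\epsilon$, it therefore has on average at least $\ell/3-\epsilon/2$ ones, and likewise zeros. We obtain $\EE|I_3|=\EE|J\cap T|\ge s/3-\delta/2$, and then $\EE|I_3\setminus T|\ge\EE|I_3|/3-\delta/2\ge s/9-\delta$. With \eqref{eq:rankub}, this proves \eqref{eq:s}.
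\end{IEEEproof}

The nonlinearity of the tests enters in the next lemma.

\begin{lemma}\label{lem:block}
For every $t\ge2$ there is a block space $\cU_t$, determined by $\tau_1,\dots,\tau_t$ and the value of $(A,Z_t)$, such that for a fresh test $\tau$,
\[
\HH(\tau(\vec X)\bmod\cU_t\mid A,Z_t)=O(\gamma(t)),\qquad \EE\dim\cU_t=d(t)+O(\gamma(t)).
\]
\end{lemma}
\begin{IEEEproof}
Write $\gamma=\gamma(t)$ and $\vec Y_i=\tau_{t-2+i}(\vec X)$ for $i\in[5]$. Conditionally on $(A,Z_{t-2})$, apply (T2) to $\vec Y_2$ and $\vec Y_1+\vec Y_2$, whose sum is $\vec Y_1$. The functions $\tau_t$ and $\tau_{t-1}+\tau_t$ are again independent tests, so the bound in (T2) averages to $3(d(t-2)-d(t-1))\le3\gamma$.

For the rest of the proof, condition all entropies on $(A,Z_{t-1})$. By (T1) and \eqref{eq:ruzsa}, there is a subspace $\cS$, determined by $\tau_1,\dots,\tau_t$ and $(A,Z_{t-1})$, with
\[
\HH(\overline{\vec Y_2})=O(\gamma),\qquad \EE\dim\cS\le d(t-1)+O(\gamma),
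\]
where a bar denotes reduction modulo $\cS$. The same subspace serves for fresh tests, since
\begin{align*}
d(t-1)=\HH(\vec Y_2+\vec Y_3)
&\ge\HH(\overline{\vec Y_2+\vec Y_3})+\HH(\vec Y_2\mid\vec Y_3,\overline{\vec Y_2})\\
&\ge\HH(\overline{\vec Y_3})-2\HH(\overline{\vec Y_2})+d(t)
\end{align*}
shows that $\HH(\overline{\vec Y_3})=O(\gamma)$. Now $\tau_{t+1}\tau_{t+2}+\tau_{t+3}$ is itself a uniformly random function, independent of $\tau_1,\dots,\tau_t$. Hence
\[
\HH(\overline{\vec Y_3*\vec Y_4})\le\HH(\overline{\vec Y_3*\vec Y_4+\vec Y_5})+\HH(\overline{\vec Y_5})=O(\gamma).
\]
Moreover, $\HH(\vec Y_3,\vec Y_4)=d(t-1)+d(t)\ge2\EE\dim\cS-O(\gamma)$.

Let $\cU_t$ be the block space that Lemma~\ref{lem:product} assigns to $\cS$. Applying that lemma to $\vec Y_3,\vec Y_4$ and averaging, we get $\EE[\dim(\cS+\cU_t)-\dim\cU_t]=O(\gamma)$. This gives the first claim, and $\dim\cU_t\le\dim\cS$ gives the upper bound in the second. The lower bound follows from $d(t)\le\HH(\tau(\vec X)\bmod\cU_t\mid A,Z_t)+\EE\dim\cU_t$.
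\end{IEEEproof}

The space $\cU_t$ depends on the tests, and we now remove this dependence. Let $w\triangleq\lceil k^{3/4}\rceil$ and
\[
\eta(t)\triangleq w\gamma(t)+d(t)-d(t+w)+\lambda k^{-1/4}.
\]
The differences telescope, so
\begin{equation}\label{eq:eta}
\sum_{t=2}^k\eta(t)=O(\lambda k^{3/4}).
\end{equation}
Let $\sigma_1,\dots,\sigma_k$ be further tests, and let $\mtrx Y$ be the $k\times\lambda$ matrix with rows $\sigma_i(\vec X)$.

\begin{thm}\label{thm:structure}
For $2\le t\le k$ there is a block space $\cU_t^*$, which is a function of $\vec X$ and does not depend on any test, such that
\begin{align}
\EE\dist(\cU_t^*,\cU_t)&=O(\eta(t)),\qquad \EE\dim\cU_t^*=d(t)+O(\eta(t)),\label{eq:close}\\
\HH(\cU_t^*,\mtrx Y\bmod\cU_t^*\mid A)&\le\HH(Z_t\mid A)-t\,d(t)+O(k\eta(t)).\label{eq:coset}
\end{align}
\end{thm}
\begin{IEEEproof}
Write $\gamma=\gamma(t)$ and $\eta=\eta(t)$.

\emph{1) Perturbing the tests.} Let $\vec a\in\GF_2^t$ be uniform and public. Construct $\cU_t'$ by the same rule as $\cU_t$, from the tests $\tau_i+a_i\tau_{t+1}$, $i\in[t]$. Both spaces satisfy Lemma~\ref{lem:block}, and the variables conditioned on there are in both cases functions of $(A,Z_{t+1})$. Thus $d(t+1)\le\EE\dim(\cU_t\cap\cU_t')+O(\gamma)$, and so $\EE\dist(\cU_t,\cU_t')=O(\gamma)$. By Lemma~\ref{lem:hamming},
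\begin{equation}\label{eq:lipschitz}
\EE|\bl(\cU_t)\mathbin{\triangle}\bl(\cU_t')|=O(\gamma).
\end{equation}

\emph{2) Majority vote.} View $(\tau_1,\dots,\tau_t)$ as a uniform matrix $\mtrx T\in\GF_2^{[t]\times\Sigma}$. The perturbation replaces it by $\mtrx T'=\mtrx T+\vec a\tau_{t+1}^{\intercal}$. Averaging over the perturbation multiplies the Fourier character indexed by a matrix $\mtrx M$ by $2^{-\rank\mtrx M}$. Hence every real function $g$ satisfies
\[
\EE\bigl(g(\mtrx T)-g(\mtrx T')\bigr)^2=2\sum_{\mtrx M}\bigl(1-2^{-\rank\mtrx M}\bigr)\hat g(\mtrx M)^2\ge\operatorname{Var}g(\mtrx T).
\]
Fix $\vec X$ and a set $\beta\subseteq[\lambda]$. Let $g$ be the indicator of $\beta\in\bl(\cU_t)$ and $p_\beta$ its mean. The left side is then at least $p_\beta(1-p_\beta)\ge\frac12\min\{p_\beta,1-p_\beta\}$.

The family $\mathcal M=\{\beta:p_\beta>1/2\}$ is a function of $\vec X$ alone. Any two of its members are blocks of $\cU_t$ for some common $\mtrx T$, so they are disjoint. Summing over $\beta$, averaging over $\vec X$, and using \eqref{eq:lipschitz} gives
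\begin{equation}\label{eq:majority}
\EE|\mathcal M\mathbin{\triangle}\bl(\cU_t)|=\EE\sum_\beta\min\{p_\beta,1-p_\beta\}=O(\gamma).
\end{equation}

\emph{3) Discarding costly blocks.} A few blocks could carry much of the entropy of $\mathcal M$. To exclude this, choose among all functions $\mathcal C$ of $\vec X$ with $\mathcal C\subseteq\mathcal M$ one that minimizes $\HH(\mathcal C)+k^{3/2}\EE|\mathcal M\setminus\mathcal C|$. Let $\cU_t^*$ be the block space with blocks $\mathcal C$. Comparison with $\mathcal M$ shows that $\EE|\mathcal M\setminus\mathcal C|\le k^{-3/2}\HH(\vec X)$. Therefore
\begin{equation}\label{eq:fine}
\EE\dist(\cU_t^*,\cU_t)=O(\gamma+\lambda k^{-1/2}),
\end{equation}
and \eqref{eq:close} follows.

For fixed tests, $\mathcal C'=\mathcal C\cap\bl(\cU_t)$ is also a competitor in the minimization. By \eqref{eq:majority}, $\HH(\mathcal C)-\HH(\mathcal C')\le O(k^{3/2}\gamma)$. A subfamily of a known family of blocks is specified by $\lambda$ bits, so $\HH(\mathcal C'\mid\mathcal C)\le\lambda$ and $\HH(\mathcal C'\mid A,Z_t)\le\lambda$. Hence
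\[
\HH(\cU_t^*\mid A,Z_t)\le\lambda+\HH(\mathcal C\mid\mathcal C')\le2\lambda+O(k^{3/2}\gamma).
\]
Put $\Pi=(\cU_t^*,\mtrx Y\bmod\cU_t^*)$. Applying Lemma~\ref{lem:block} and \eqref{eq:fine} to each of the $k$ rows of $\mtrx Y$, we get
\begin{equation}\label{eq:known}
\HH(\Pi\mid A,Z_t)=O(k^{3/2}\gamma+k^{1/2}\lambda)=O(w\eta).
\end{equation}

\emph{4) Entropy of $\Pi$.} Since $\Pi$ does not depend on $\tau_1,\tau_2,\dots$, the sequence $d_\Pi(s)=\HH(\tau_{s+1}(\vec X)\mid A,\Pi,Z_s)$ is nonincreasing. By \eqref{eq:known},
\[
w\,d_\Pi(t)\ge\HH(Z_{t+w}\mid A,\Pi,Z_t)\ge w\,d(t+w)-O(w\eta).
\]
Thus $d_\Pi(t)\ge d(t)-O(\eta)$, and $\HH(Z_t\mid A,\Pi)\ge t\,d_\Pi(t)\ge t\,d(t)-O(k\eta)$. Inserting this and \eqref{eq:known} into
\[
\HH(\Pi\mid A)=\HH(Z_t\mid A)+\HH(\Pi\mid A,Z_t)-\HH(Z_t\mid A,\Pi)
\]
proves \eqref{eq:coset}.
\end{IEEEproof}

Finally, we need that noise drawn from a subspace cannot lower entropy by much, even if the subspace depends on the data. This is an entropy form of the finite-field Nikodym bound. The proof combines the method of multiplicities \cite{DKSS13} with random translations as in \cite{EOT10}; see \cite{GR19} for a related inequality.

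\begin{lemma}\label{lem:noise}
Let $r\ge1$, and let a matrix $\mtrx W\in\GF_2^{r\times\lambda}$ and a subspace $\cU\subseteq\GF_2^\lambda$ have any joint distribution. Given these, let $\mtrx N$ have $r$ independent rows, each uniform on $\cU$. Then
\[
\HH(\mtrx W+\mtrx N)\ge\HH(\mtrx W)-O(\lambda\log(r+1)).
\]
\end{lemma}
\begin{IEEEproof}
Identify columns with elements of the field $\KK$ of order $\nu=2^r$, so that matrices become points of $\KK^\lambda$. Put $h=\lceil(\nu-1)/(r+1)\rceil\le\nu/2$. For $\mathcal D\subseteq\KK^\lambda$, let $\mathcal D^+$ be the set of points $\vec y$ for which there is a $\vec z$ with $\vec y+\alpha\vec z\in\mathcal D$ for at least $h$ values $\alpha\in\KK$.

We first show that $|\mathcal D|<(h/2)^\lambda$ implies $|\mathcal D^+|\le\nu^\lambda/2$. For a large integer $a$ we have $|\mathcal D|\binom{2a-1+\lambda}{\lambda}<\binom{ah-1+\lambda}{\lambda}$. So some nonzero polynomial of degree less than $ah$ has multiplicity at least $2a$ at every point of $\mathcal D$. By (T3), each of its Hasse derivatives of order less than $a$ has more than $ah$ zeros, counted with multiplicity, on the line of any $\vec y\in\mathcal D^+$, and therefore vanishes at $\vec y$. Thus the polynomial has multiplicity at least $a$ on $\mathcal D^+$, and (T3) gives $|\mathcal D^+|\le h\nu^{\lambda-1}\le\nu^\lambda/2$.

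For any nonempty $\mathcal D$, a union of $\lceil\nu^\lambda/|\mathcal D^+|\rceil$ independent random translates of $\mathcal D^+$ covers more than half of $\KK^\lambda$ on average. For some choice of translates, the corresponding union of translates of $\mathcal D$ must then have at least $(h/2)^\lambda$ points. Hence
\begin{equation}\label{eq:nikodym}
|\mathcal D^+|\le2(2\nu/h)^\lambda|\mathcal D|\le2(4r+4)^\lambda|\mathcal D|.
\end{equation}

Let $c(\vec y)=-\log\mathbb P\{\mtrx W+\mtrx N=\vec y\}$, and let $\bar c$ be the average of $c(\mtrx W+\alpha\mtrx N)$ over $\alpha\ne0$. Multiplication by $\alpha\neq0$ is an invertible row operation, so $(\mtrx W,\alpha\mtrx N)$ has the same law as $(\mtrx W,\mtrx N)$. Consequently $\EE\bar c=\HH(\mtrx W+\mtrx N)\le r\lambda$.

Put $L=\lceil(1+1/r)\bar c\rceil$ and $\mathcal D_i=\{\vec y:c(\vec y)\le i\}$, so that $|\mathcal D_i|\le2^i$. By Markov's inequality, $\mtrx W+\alpha\mtrx N\in\mathcal D_L$ for at least $h$ values of $\alpha$, and so $\mtrx W\in\mathcal D_L^+$. Now \eqref{eq:nikodym} gives
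\[
\HH(\mtrx W)\le\HH(L)+\EE L+1+\lambda\log(4r+4).
\]
The lemma follows, because $\EE L\le\HH(\mtrx W+\mtrx N)+\lambda+1$ and $\HH(L)\le\log(\EE L+1)+2$.
\end{IEEEproof}

\section{Achievable Scheme}\label{sec:scheme}

In our scheme, one database sends a part of the data in full. This part acts like a cache in coded caching \cite{MN14}, and removes the interference from some of the sums sent by the other databases. The use of caching schemes for two-database PIR is due to Gholami \emph{et al.} \cite[Thm.~6]{GWSJC22}. Here the remaining sums are put to use as well. The first-mentioned database is asked for sums with the same interference, over a rearrangement of the data that it did not send in full.

\begin{thm}\label{thm:scheme}
For all $n\ge2$, $1\le\kappa\le f$, and $q$, and every set of balanced candidates $\GF_q^f\to\GF_q^\kappa$, the rate $\Cstar$ in \eqref{eq:cstar} is achievable with zero error.
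\end{thm}
\begin{IEEEproof}
If $b=0$, download $\vec X$ from one database. Otherwise, write $b/2=e/M$ with positive integers $e,M$, and put $P=[(n-1)e]\subseteq[M]$. Group the subpackets into $M^{\mu+2}$ \emph{packets} of $\ell$ subpackets each, with $\ell$ chosen below. We regard the value of a candidate on a packet as an element of the field $\KK$ of order $q^{\kappa\ell}$. Fix public matrices $\mtrx E^{i}_{a,a'}\in\KK^{e\times M}$ for $i\in\mathbb Z_n$ and $a,a'\in[M]$.

\emph{Responses.} A \emph{cube} is an array, indexed by $\vec y\in[M]^\mu$, of $M$-tuples of packets. Let $\vec W_u(\vec y)\in\KK^M$ list the values of $\varphi_u$ on the tuple at $\vec y$. A query consists of a list of cubes and a vector $(i_1,\dots,i_\mu)\in\mathbb Z_n^\mu$. For every cube and every $\vec y$, the database returns
\begin{equation}\label{eq:response}
\sum_{u=1}^\mu\ \sum_{a=1}^M\mtrx E^{i_u}_{y_u,a}\,\vec W_u(y_1,\dots,y_{u-1},a,y_{u+1},\dots,y_\mu)\in\KK^e .
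\end{equation}
It also returns in full every packet that occurs in none of the cubes.

\emph{Queries.} Suppose that $V=v$. The user distributes the packets uniformly at random into $M$-tuples, one at each point $\vec x=(x_0,x_1,\dots,x_\mu)$ of $[M]^{\mu+1}$. Each database $j<n$ receives the $M$ cubes obtained by fixing $x_0$. Database $n$ receives the $|P|$ cubes obtained by fixing $x_v\in P$, with $x_0$ serving as the $v$-th coordinate. The user also draws a uniform vector $(i_1,\dots,i_\mu)$, and sends it to database $j$ with $j$ added to its $v$-th entry.

\emph{Privacy.} Whatever $v$ is, each database sees a fixed number of cubes, filled uniformly at random with distinct packets, and an independent uniform vector.

\emph{Recovery.} From database $n$, the user has all packets with $x_v\notin P$. Consider the terms of \eqref{eq:response} with $u\ne v$ at a point $\vec x$. They involve only points with the same $x_0$ and $x_v$. They are therefore known if $x_v\notin P$, and they are identical for all $n$ databases if $x_v\in P$.

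Fix the coordinates other than $x_0=a$ and $x_v=c$, and let $\vec W(a,c)$ list the values of $\varphi_v$ at the resulting point. The terms with $u=v$ are
\[
\vec S_j(a,c)=\sum_{c'}\mtrx E^{i_v+j}_{c,c'}\vec W(a,c')\quad(j<n),\qquad
\vec S_n(a,c)=\sum_{a'}\mtrx E^{i_v+n}_{a,a'}\vec W(a',c)\quad(c\in P).
\]
The user obtains $\vec S_1,\dots,\vec S_{n-1}$ for $c\notin P$, and $\vec S_2-\vec S_1,\dots,\vec S_n-\vec S_1$ for $c\in P$. These are $(n-1)eM^2$ linear equations in the $|P|M^2=(n-1)eM^2$ unknown entries of the vectors $\vec W(a,c)$ with $c\in P$.

The determinant of this system is a polynomial in the entries of the public matrices. To see that it is nonzero for a given $i_v$, specialize the matrices as follows. Let $\vec S_n(a,c)$ be the first $e$ entries of $\vec W(a,c)$, and let $\vec S_1(a,c)=\vec0$ for $c\in P$. For each $a$, this leaves $(n-1)eM-e|P|=|P|(M-e)$ entries of $\vec S_1(a,\cdot),\dots,\vec S_{n-1}(a,\cdot)$. Let them list the last $M-e$ entries of the vectors $\vec W(a,c)$, $c\in P$. This system has a unique solution. The product of the determinants over the $n$ values of $i_v$ is thus a nonzero polynomial, and its degree does not depend on $\ell$. For large $\ell$, we can choose matrices over $\KK$ at which it does not vanish.

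\emph{Rate.} Let $\theta=|P|/M=(n-1)b/2$. Per desired bit, the first $n-1$ databases send $\theta$ bits in total, and database $n$ sends $\theta b/2+(1-\theta)f/\kappa$ bits. Either $\theta=1$ or $f/\kappa=1+b$, so the total is
\[
\theta+\theta b/2+(1-\theta)(1+b)=1+b-(n-1)b^2/4.
\]
This is $1/\Cstar$.
\end{IEEEproof}

For $n=f=2$ and $\kappa=1$, we may take $e=1$ and $M=2$. For every four desired symbols, database $1$ sends two sums, while database $2$ sends one sum and four message symbols. The rate is $4/7$.

\section{Converse and Capacity}\label{sec:converse}

The converse needs only a weak form of recovery. By Fano's inequality, it therefore also covers schemes whose error probability vanishes as $\lambda\to\infty$.

\begin{thm}\label{thm:converse}
Let $n\ge2$ and $q\ge4$, and let every balanced function $\GF_q^f\to\GF_q^\kappa$ be a candidate. Every private scheme with $\HH(\vec F_v\mid V=v,R,A_1,\dots,A_n)\le\lambda$ for all $v$ satisfies
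\[
\Delta\ge\kappa\lambda\log q\,\Bigl(1+b-\frac{(n-1)b^2}4-O\bigl((\log q)^{-1/4}\bigr)\Bigr),
\]
where the implied constant depends only on $n$, $f$, and $\kappa$.
\end{thm}
\begin{IEEEproof}
Put $m=\lfloor\kappa\log q\rfloor$, $T=\lfloor b\kappa\log q\rfloor$, and $t_0=k-T$. Since $f-b\kappa\ge\kappa$, we have $t_0\ge m\ge2$.

\emph{1) A random demand.} Given $\tau_1,\dots,\tau_m$, sort $\Sigma$ by the value of $(\tau_1,\dots,\tau_m)$ and cut it into $q^\kappa$ intervals of equal length. This defines a balanced function $\varphi_v$. The map $(\varphi_v,\tau_1,\dots,\tau_m)$ takes at most $q^\kappa+2^m\le2q^\kappa$ values, so $\HH(Z_m\mid\vec F_v)\le\lambda$. Run the scheme with this demand. From now on, treat $R$, like the tests, as a public parameter. With $B=(A_1,\dots,A_n)$, recovery gives
\begin{equation}\label{eq:decode}
\HH(Z_m\mid B)\le2\lambda .
\end{equation}

By privacy, each single query $Q_j$ is independent of all the tests. We may thus apply Section~\ref{sec:entropies} to $A=A_j$ for each value of $Q_j$, and then average over $Q_j$. Denote the resulting objects by $d_j(t)$, $\eta_j(t)$, $\cU_{j,t}$, and $\cU_{j,t}^*$. For $t_0\le t<k$, put
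\[
\eta(t)=\sum_j\eta_j(t),\qquad
u(t)=\EE\dim\bigcap_j\cU_{j,t}^*,\qquad
c(t)=\sum_j\EE\dim\cU_{j,t}^*-u(t).
\]
The codimension of an intersection is at most the sum of the codimensions, so
\begin{equation}\label{eq:c}
0\le c(t)\le(n-1)\lambda .
\end{equation}

Let $d_B(t)=\HH(\tau_{t+1}(\vec X)\mid B,Z_t)$. Given $(B,Z_t)$, all the spaces $\cU_{j,t}$ are known, and by Lemma~\ref{lem:block} the coset of $\tau_{t+1}(\vec X)$ modulo their intersection has entropy $O(\eta(t))$. Replacing $\cU_{j,t}$ by $\cU_{j,t}^*$ changes the dimension of the intersection by at most their distance. By \eqref{eq:close},
\begin{equation}\label{eq:dB}
d_B(t)\le u(t)+O(\eta(t)).
\end{equation}

\emph{2) A noisy copy of the data.} Fix $t$. Let $\mtrx N$ have $k$ rows that are, given everything else, independent and uniform on $\bigcap_j\cU_{j,t}^*$. Put $\mtrx K=\mtrx Y+\mtrx N$. By Lemma~\ref{lem:noise} and \eqref{eq:saturate},
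\begin{equation}\label{eq:K}
\HH(\vec X)-O(\lambda\log k)\le\HH(\mtrx K)\le k\lambda\le\HH(\vec X).
\end{equation}
We will compare the two sides of $\HH(B\mid\mtrx K)\le\sum_j\HH(A_j\mid\mtrx K)$. Since $k\eta_j(t)\ge\lambda k^{3/4}$, errors of order $\lambda k^{3/4}$ or less are absorbed in $O(k\eta_j(t))$.

\emph{3) Upper bound for one response.} We have $\mtrx K\equiv\mtrx Y$ modulo $\cU_{j,t}^*$. Theorem~\ref{thm:structure} therefore gives
\begin{align*}
\HH(\mtrx K\mid A_j)&\le\HH(\cU_{j,t}^*,\mtrx Y\bmod\cU_{j,t}^*\mid A_j)+k\EE\dim\cU_{j,t}^*\\
&\le\HH(Z_t\mid A_j)+(k-t)d_j(t)+O(k\eta_j(t)).
\end{align*}
By the chain rule, $\HH(A_j,Z_t)\le\HH(\vec X)-\sum_{s=t}^{k-1}d_j(s)$. Adding $\HH(A_j)-\HH(\mtrx K)$ to the last display and using \eqref{eq:K}, we get
\begin{equation}\label{eq:upper}
\HH(A_j\mid\mtrx K)\le\sum_{s=t}^{k-1}\bigl(d_j(t)-d_j(s)\bigr)+O(k\eta_j(t)).
\end{equation}

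\emph{4) Lower bound for all responses.} Let $r=t-m$, and let $\mtrx K_r$ and $\mtrx Y_r$ consist of the first $r$ rows of $\mtrx K$ and $\mtrx Y$. Given $\vec X$ and $\mtrx K_r$, the other rows of $\mtrx K$ have entropy $(k-r)u(t)$. Applying Lemma~\ref{lem:noise} conditionally on $B$ (there is nothing to apply if $r=0$), we obtain
\[
\HH(B,\mtrx K)\ge\HH(B,\mtrx Y_r)+(k-r)u(t)-O(\lambda\log k).
\]
The tests $\sigma_1,\dots,\sigma_r$ and the tests $\tau_{m+1},\dots,\tau_t$ are both independent of the demand and of $R$, so they are interchangeable. By \eqref{eq:decode} and \eqref{eq:saturate},
\[
\HH(B,\mtrx Y_r)\ge\HH(B,Z_t)-2\lambda\ge\HH(\vec X)-\sum_{s=t}^{k-1}d_B(s)-4\lambda .
\]
Using \eqref{eq:K}, \eqref{eq:dB}, and \eqref{eq:eta}, we conclude that
\begin{equation}\label{eq:lower}
\HH(B\mid\mtrx K)\ge m\,u(t)+\sum_{s=t}^{k-1}\bigl(u(t)-u(s)\bigr)-O(k\eta(t)).
\end{equation}

\emph{5) Summation.} By \eqref{eq:close}, $\sum_jd_j(s)-u(s)=c(s)+O(\eta(s))$. Hence \eqref{eq:upper}, \eqref{eq:lower}, and \eqref{eq:eta} yield
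\[
m\,u(t)\le\sum_{s=t}^{k-1}\bigl(c(t)-c(s)\bigr)+O(k\eta(t)).
\]
Sum this over the $T$ values $t_0\le t<k$. The resulting double sum is linear in $c$, so it attains its maximum over the range \eqref{eq:c} when each $c(t)$ is $0$ or $(n-1)\lambda$. If $i$ of these values are nonzero, it is at most $i(T-i)(n-1)\lambda\le(n-1)\lambda T^2/4$. As $k/m=O(1)$, it follows from \eqref{eq:dB} and \eqref{eq:eta} that
\[
\sum_{t=t_0}^{k-1}d_B(t)\le\frac{(n-1)\lambda T^2}{4m}+O(\lambda k^{3/4}).
\]
Finally, \eqref{eq:decode}, \eqref{eq:saturate}, and $d_B(t)\le\lambda$ give
\begin{align*}
\Delta\ge\HH(B)&\ge\HH(B,Z_k)-\sum_{t=m}^{k-1}d_B(t)-2\lambda\\
&\ge k\lambda-(t_0-m)\lambda-\sum_{t=t_0}^{k-1}d_B(t)-4\lambda
\ \ge\ \lambda\Bigl(m+T-\frac{(n-1)T^2}{4m}\Bigr)-O(\lambda k^{3/4}).
\end{align*}
Substituting the values of $m$, $T$, and $k$ completes the proof.
\end{IEEEproof}

The bound on the rate does not depend on $\lambda$. Together, Theorems~\ref{thm:scheme} and~\ref{thm:converse} therefore give our main result.

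\begin{thm}\label{thm:main}
For fixed $n\ge2$ and $1\le\kappa\le f$, and as $q\to\infty$,
\[
\Cstar\le\Call(n,f,\kappa,q)\le\Cstar+O\bigl((\log q)^{-1/4}\bigr).
\]
In particular, for $f\ge2$,
\[
\lim_{q\to\infty}\Call(n,f,1,q)=
\begin{cases}
4/7,&\text{if }n=f=2,\\
1-1/n,&\text{otherwise.}
\end{cases}
\]
\end{thm}

Both values are strictly below $\Cpir(n,f)$. So, for all $n,f\ge2$ and all sufficiently large $q$, no scheme for this candidate set approaches the entropy bound \eqref{eq:cwj}. The gap persists if, as in \cite{YLR20}, the number of candidates stays fixed while the field grows.

\begin{cor}
Let $n,f\ge2$, $\kappa=1$, and $\epsilon>0$, and let $p$ be a prime. There are a power $q_0$ of $p$ and an integer $\mu$ with the following property. Over every finite extension of $\GF_{q_0}$, some set of $\mu$ balanced candidates that includes the $f$ messages has capacity at most $\Cstar+\epsilon$.
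\end{cor}
\begin{IEEEproof}
Choose $q_0$ with $\Call(n,f,1,q_0)\le\Cstar+\epsilon$. Identify the extension of degree $a$ with $\GF_{q_0}^a$, and apply each balanced function over $\GF_{q_0}$ coordinatewise. A scheme for these candidates with $\lambda$ subpackets is a scheme of the same rate over $\GF_{q_0}$ with $a\lambda$ subpackets.
\end{IEEEproof}

\section{Conclusion}

We determined the large-field capacity of private computation from replicated noncolluding databases when all balanced functions are candidates. For scalar functions of at least two messages, the dependencies between the candidates give no asymptotic gain, except for two messages on two databases, where they raise the capacity from $1/2$ to $4/7$. The PIR capacity found for linear functions and monomials thus relies on their special structure. Our converse uses a very large candidate set and has an error term for finite $q$. It does not determine the capacity for polynomials of bounded degree, or the exact value of $\Call$ over a given field.

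\end{document}
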